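# How Many Anchors Do Additive Tree Metrics Need? A Trichotomy for Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral parser of Parikh, Cohen and Xing (2014) shares data between sentences through anchors: the estimated distance between two words depends only on their positions and on a label attached to each. We ask how many labels are needed for such distances to be additive tree metrics for all parse trees with at most $n$ words of a fixed grammar in Chomsky normal form. Labels may depend on the entire parse. For a grammar that is not self-embedding, the answer is a constant if its recursions do not nest, and $\Theta((\log n)^{D-1})$ if they nest to depth $D\ge2$. For every self-embedding grammar the answer is polynomial, between $\Omega(n^{1/4})$ and $O(n^{1.894})$. For a class of linear center-embedding grammars, the exponent is exactly $1/2$. The lower bounds hold even if the distances need only pass the four-point test. They therefore limit the accuracy of anchored distance estimates at every sample size.

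## 1 Introduction

Additive tree metrics make it possible to learn latent trees without local search (Buneman, 1971; Choi et al., 2011; Anandkumar et al., 2011), and the number of samples needed to learn such a tree has been studied closely (Mossel, 2004; Mossel et al., 2013). This theory concerns one tree that is sampled many times. In parsing, every tag sequence has its own tree, and most sequences occur only once.

Parikh et al. (2014) bridge the two settings by smoothing. Each word receives an *anchor*, and covariances are pooled over pairs of words with similar anchors. Their anchor is the position of the word together with its part-of-speech tag, but the construction accepts any label computed from the sentence. The natural way to improve the method is thus to enrich the label, for example with a window of tags, a supertag, or the discretized state of an encoder. Richer labels divide the data more finely, so we would like to use as few as possible.

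In this paper, we study how far this can go. We let the labels and the distances be chosen optimally for a context-free grammar, and we show that the number of bits needed per word is $O(1)$, $\Theta(\log\log n)$ or $\Theta(\log n)$. A finite label set is enough exactly when the grammar has neither self-embedding nor nested recursion. The last regime consists exactly of the self-embedding grammars, so its boundary is the one that Chomsky (1959) used to separate finite-state from context-free syntax.

The closest earlier result on parsing is that of Li and Risteski (2021), who study the syntactic distances of Shen et al. (2018). They construct grammars that defeat bounded or one-sided context, and show that full context always suffices. We study a different representation, grant it full context, and bound what must be retained from that context, for every grammar. The obstacle is not the information in the tree, since two bits per word determine a binary bracketing (Kitaev and Klein, 2020). It comes from computing each distance from two anchors alone.

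Our question is also related to labeling schemes for trees. Recovering prescribed distances takes $\Theta(\log^2 n)$ bits per node (Gavoille et al., 2004), and naming nearest common ancestors takes $\Theta(\log n)$ bits (Alstrup et al., 2014; Gawrychowski and Łopuszański, 2017). Those lower bounds do not apply here, because positions are free, edge lengths may be chosen, and no ancestor has to be named. Our general upper bound of $O(n^{1.894})$ is a direct consequence of that literature. To our knowledge, the other bounds are new.

## 2 Setting and Model

We first describe anchored distances, and then the grammars whose trees they must represent.

### 2.1 Anchors and Tables

Sentences have at most $n$ words, and logarithms are in base 2. An *anchor* is a pair $(j,a)\in[n]\times[K]$ of a position and one of $K$ labels. A *table* is a symmetric real function $F$ on pairs of anchors. A *labeling* $g\in[K]^\ell$ of a sentence of length $\ell$ induces the distances

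$$d_g(j,k)=F\big((j,g_j),(k,g_k)\big),\qquad j\ne k.$$

The estimator of Parikh et al. (2014, §3.4) assigns the same covariance to any two word pairs with the same anchors. Its estimated distances therefore form a table, for every embedding, bandwidth and training set.

The weakest requirement that we place on distances is the four-point test of Buneman (1971).

**Definition 1** *A span $B$ is* certified *by $d$ if, for all distinct $i,i'\in B$ and all distinct $j,j'\notin B$ in the sentence,*

$$d(i,i')+d(j,j')<d(i,j)+d(i',j').\tag{1}$$

The *undirected tree* of a binary bracketing is obtained by suppressing its root.

**Definition 2** *A table* fits *a bracketing $t$ if there is a labeling $g$ such that $d_g$ certifies every constituent of $t$. It* realizes *$t$ if there is a labeling $g$ such that $d_g$ is the leaf-to-leaf distance in the undirected tree of $t$, for some positive edge lengths.*

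The following standard fact (compare Atteson, 1999) connects these notions to estimation.

**Lemma 1** *Let $d$ be an additive metric on the undirected tree of $t$ whose internal edges have length at least $f>0$. If $|\hat d(j,k)-d(j,k)|<f/2$ for all words $j\neq k$, then $\hat d$ certifies every constituent of $t$.*

In particular, a table that realizes $t$ also fits it. All proofs are in the supplementary material that follows the references.

### 2.2 Intuition

Consider two lists of noun phrases, each ending in a verb:

$$(\mathtt{NN}_1\ ((\mathtt{JJ}_2\ (\mathtt{JJ}_3\ \mathtt{NN}_4))\ \mathtt{VBD}_5)),\qquad(\mathtt{NN}_1\ ((\mathtt{JJ}_2\ \mathtt{NN}_3)\ (\mathtt{NN}_4\ \mathtt{VBD}_5))).$$

If the labels are the tags, the two sentences have the same anchors at positions 1, 2, 4 and 5. The span $[2,4]$ in the first sentence requires

$$d(2,4)+d(1,5)<d(1,2)+d(4,5).$$

The span $[4,5]$ in the second requires the opposite inequality. No amount of data makes the estimates accurate on both.

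A larger label set repairs this example. However, with $K$ labels, two independently drawn sentences of the same length agree on at least a $1/K$ fraction of their anchors on average. Wherever they agree, their trees must agree too. This is the source of our first lower bound. The second comes from comparing many sentences at once.

### 2.3 Grammars

Fix a context-free grammar $\Gamma$ in Chomsky normal form in which every nonterminal occurs in some complete derivation. Its *trees* are the bracketings of its derivations. Let $K_{\rm fit}(n)$ be the least $K$ for which one table fits all trees of $\Gamma$ with at most $n$ words. Define $K_{\rm real}(n)$ likewise for realizing, so that $K_{\rm fit}\le K_{\rm real}$. Constants in asymptotic notation may depend on $\Gamma$. If $\Gamma$ is unambiguous, the tree is a function of the tag sequence, as in the model of Parikh et al. (2014), and the labeling can be taken to be one too.

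A *pump* at a nonterminal $A$ is a derivation $A\Rightarrow^+uAv$ with terminal strings $u$ and $v$. Its *shape* is $(|u|,|v|)$, and its *main path* joins the two occurrences of $A$. A pump is *two-sided* if $u$ and $v$ are both nonempty. The grammar is:

- *self-embedding* if it has a two-sided pump;
- *skew* if some nonterminal has a two-sided pump and a second pump whose shape is not proportional to that of the first;
- *left-recursive* if it has a pump of shape $(0,q)$;
- *linear* if every binary rule has a child that derives only single tags.

**Nesting depth.** Two nonterminals are in the same *component* if each is reachable from the other. A rule $A\to BC$ *loops* if $B$ or $C$ is in the component of $A$.

Suppose that $\Gamma$ is not self-embedding. Then exactly one child of a looping rule stays in the component, and it is on the same side in all looping rules of that component (see Nederhof, 2000). Otherwise a closed walk through a left child and a right child would give a two-sided pump. We call the subtree at the other child an *item*.

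The *nesting depth* $D$ is the largest number of items entered by a root-to-leaf path in any derivation. It is finite, since a path that leaves a component never returns to it. Lists of words have depth 1, and lists of lists have depth 2.

## 3 Bounds on the Number of Labels

In §3.1 we recall a construction that applies to all trees. We then treat grammars without self-embedding (§3.2) and with it (§3.3 and §3.4).

### 3.1 Universal Trees

Gawrychowski and Łopuszański (2017) construct a rooted tree with $O(k^{1.894})$ nodes that contains a subdivision of every rooted binary tree with $k$ nodes. Using its nodes as labels gives the following.

**Lemma 2** *Some table with $O(n^{1.894})$ labels realizes every binary bracketing with at most $n$ words.*

### 3.2 Nested Recursion

Without self-embedding, a word is located by a bounded number of choices, each of which selects an element of a list. We name an item by the position in its span that is divisible by the largest power of two, a device from Schieber and Vishkin (1988). A word can recover this name from its own position and the exponent. Innermost items have bounded length, so only $D-1$ exponents are needed.

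**Lemma 3** *If $\Gamma$ is not self-embedding, then $K_{\rm real}(n)=O((\log n)^{\max(D-1,0)})$.*

No other choice of labels does better. To show this, we build one tree for each choice of item sizes at the $D-1$ inner levels. Two such trees can share only a small fraction of their anchors, and the fraction decays geometrically as their scales move apart.

**Lemma 4** *Suppose that $\Gamma$ is not self-embedding and $D\ge2$. There is a list of $\Theta((\log n)^{D-1})$ trees of $\Gamma$, each with at most $n$ words, of which any table with $K$ labels fits only $O(K)$.*

### 3.3 Self-Embedding

Center-embedding produces chains of spans in which both endpoints move inward. Fix one anchor outside such a chain and one inside it. The difference of the distances to these two arranges all $nK$ anchors on a line, and Eq. 1 forces the spans to appear along this line in order. There is then too little room for many spans to have their endpoints far apart.

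**Lemma 5** *Fix a table, two anchors $o,o'$ at positions $i_0<i_*$, and an integer $h\ge1$. There is a set $P$ of at most $nKh$ spans with the following property. Suppose that a labeling uses $o$ and $o'$ and certifies spans $[i_1,j_1],\dots,[i_k,j_k]$, where*

$$i_0<i_1<\dots<i_k<i_*<j_k<\dots<j_1.$$

*Then fewer than $nK/h$ of these spans lie outside $P$.*

For chains of length $\Theta(n)$ we can take $h=O(K)$. Thus $P$ contains $O(nK^2)$ spans, whereas the grammar needs $\Theta(n^2)$. This suggests that $K$ must be of order $\sqrt n$.

The remaining difficulty is that the labels of $o$ and $o'$ may depend on the sentence, and so can select among $K^2$ different sets $P$. Counting all of these sets gives the exponent $1/4$. In a skew grammar, one sentence can contain $\log n$ independent offsets, which is far more than two labels can describe.

**Lemma 6** *Let $\Gamma$ be self-embedding.*

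*(i) There are $\Theta(n)$ trees of $\Gamma$, each with at most $n$ words, of which any table with $K$ labels fits only $O(K^4)$.*

*(ii) Suppose that $\Gamma$ is skew, and fix $\varepsilon\in(0,1]$. There is a $c>0$ such that, for all large $n$, some distribution on trees of $\Gamma$ with at most $n$ words and $\Theta(n)$ marked constituents has the following property. For every table with $K\le c\sqrt{n/\log n}$, the probability that some labeling certifies at least an $\varepsilon$ fraction of the marked constituents is at most $1/n$.*

### 3.4 Center-Embedding with $O(\sqrt n)$ Labels

For a linear grammar, the obvious label is the depth of the word, which takes order $n$ values. Without left recursion, this information can be divided between the two sides. Words on the right carry the high digits of a left position, and words on the left carry the low digits of a right position.

**Lemma 7** *If $\Gamma$ is linear and not left-recursive, then $K_{\rm real}(n)=O(\sqrt n)$.*

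### 3.5 Main Results

Together, the lemmas classify all grammars.

**Theorem 1** *Let $\Gamma$ be a grammar as in §2.3, and let $K(n)$ be either $K_{\rm fit}(n)$ or $K_{\rm real}(n)$.*

*(a) If $\Gamma$ is not self-embedding and $D\le1$, then $K(n)=\Theta(1)$.*

*(b) If $\Gamma$ is not self-embedding and $D\ge2$, then $K(n)=\Theta((\log n)^{D-1})$.*

*(c) If $\Gamma$ is self-embedding, then $K(n)=\Omega(n^{1/4})$ and $K(n)=O(n^{1.894})$. The lower bound improves to $\Omega(\sqrt{n/\log n})$ if $\Gamma$ is skew. The upper bound improves to $O(\sqrt n)$ if $\Gamma$ is linear and not left-recursive.*

With too few labels, the damage need not be confined to a few brackets. Let $\Gamma_*$ be the following unambiguous grammar for center-embedding with optional modifiers, where a tag in a binary rule abbreviates a preterminal:

$$S\to\mathtt{JJ}\ S\mid\mathtt{NN}\ X\mid\mathtt{RB},\qquad X\to S\ \mathtt{VBD}.$$

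**Theorem 2** *Some table with $O(\sqrt n)$ labels realizes all trees of $\Gamma_*$ with at most $n$ words. On the other hand, for every $\varepsilon\in(0,1)$ there is a $c>0$ such that, for all large $n$, some distribution on these trees has the following property. For every table with $K\le c\sqrt{n/\log n}$, with probability at least $1-2/n$, no labeling certifies more than an $\varepsilon$ fraction of the multi-word constituents.*

Finally, we translate the bounds back to the learning problem.

**Corollary 1** *Let $\Gamma$ be unambiguous. Consider conditional latent tree models (Parikh et al., 2014) that give each sentence $x$ of $\Gamma$ with at most $n$ words its parse tree, and whose spectral metric is additive with positive edge lengths. Let $f(x)$ be the shortest internal edge length for $x$.*

*(i) Suppose that $K<K_{\rm fit}(n)$. For every such model, every anchor function with $K$ labels, every kernel on anchors and every training set, some estimated distance in some sentence $x$ has error at least $f(x)/2$.*

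*(ii) Suppose that $K\ge K_{\rm real}(n)$. For some such model and some anchor function with $K$ labels, every word covariance is a function of the two anchors. Pooling pairs with identical anchors then introduces no bias in the covariances.*

## 4 Examples

Table 1 applies Theorem 1 to five unambiguous grammars.

| Construction | Rules | Labels needed |
|---|---|---|
| List of words | $N\to\mathtt{JJ}\ N\mid\mathtt{NN}$ | $\Theta(1)$ |
| List of phrases | add start symbol $C\to N\ C\mid\mathtt{VBD}$ | $\Theta(\log n)$ |
| List of clauses | add start symbol $T\to C\ T\mid\mathtt{RB}$ | $\Theta(\log^2 n)$ |
| Pure center-embedding | $\Gamma_*$ without $S\to\mathtt{JJ}\ S$ | $\Omega(n^{1/4})$ and $O(\sqrt n)$ |
| Center-embedding with modifiers | $\Gamma_*$ | $\Omega(\sqrt{n/\log n})$ and $O(\sqrt n)$ |

Table 1: The number of labels per position for sentences with at most $n$ words.

The second row is the grammar of §2.2. Its language is regular, yet no fixed window of tags and no finite set of supertags can serve it at all lengths. This remains true if the supertags are assigned by an oracle that sees the parse.

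**Scope.** The lower bounds concern the distances. They do not exclude the possibility that a decoder, including the minimum evolution decoder of Parikh et al. (2014), returns the correct tree from distances that fail the four-point test. Such a success could not be explained by closeness to the tree metric in the sense of Lemma 1. The bounds are also asymptotic, and the hard sentences are constructed rather than drawn from a treebank. The upper bounds compute labels from the parse and do not show how to learn them.

## 5 Conclusion

For every context-free grammar in Chomsky normal form, we determined how many bits an anchor must carry, up to a constant factor. Without self-embedding, the answer is exact up to an additive constant. With self-embedding, the number of labels is polynomial, and its exponent is $1/2$ for skew linear grammars without left recursion. We have not determined the exponent in general. It lies in $[1/4,1/2]$ for pure center-embedding, and in $[1/2,1.894]$ for the grammar of all binary bracketings, which is skew.

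## References

S. Alstrup, E. B. Halvorsen, and K. G. Larsen. 2014. Near-optimal labeling schemes for nearest common ancestors. In *Proceedings of SODA*.

A. Anandkumar, K. Chaudhuri, D. Hsu, S. M. Kakade, L. Song, and T. Zhang. 2011. Spectral methods for learning multivariate latent tree structure. arXiv:1107.1283.

K. Atteson. 1999. The performance of neighbor-joining methods of phylogenetic reconstruction. *Algorithmica*, 25.

P. Buneman. 1971. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*.

M. J. Choi, V. Y. F. Tan, A. Anandkumar, and A. S. Willsky. 2011. Learning latent tree graphical models. *Journal of Machine Learning Research*, 12.

N. Chomsky. 1959. On certain formal properties of grammars. *Information and Control*, 2(2).

C. Gavoille, D. Peleg, S. Pérennes, and R. Raz. 2004. Distance labeling in graphs. *Journal of Algorithms*, 53(1).

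P. Gawrychowski and J. Łopuszański. 2017. Better labeling schemes for nearest common ancestors through minor-universal trees. arXiv:1707.06011.

N. Kitaev and D. Klein. 2020. Tetra-tagging: Word-synchronous parsing with linear-time inference. In *Proceedings of ACL*.

Y. Li and A. Risteski. 2021. The limitations of limited context for constituency parsing. In *Proceedings of ACL*.

E. Mossel. 2004. Phase transitions in phylogeny. *Transactions of the American Mathematical Society*, 356.

E. Mossel, S. Roch, and A. Sly. 2013. Robust estimation of latent tree graphical models: Inferring hidden states with inexact parameters. *IEEE Transactions on Information Theory*, 59.

M.-J. Nederhof. 2000. Practical experiments with regular approximation of context-free languages. *Computational Linguistics*, 26(1).

A. P. Parikh, S. B. Cohen, and E. P. Xing. 2014. Spectral unsupervised parsing with additive tree metrics. In *Proceedings of ACL*.

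M. Plotkin. 1960. Binary codes with specified minimum distance. *IRE Transactions on Information Theory*, 6.

B. Schieber and U. Vishkin. 1988. On finding lowest common ancestors: Simplification and parallelization. *SIAM Journal on Computing*, 17(6).

Y. Shen, Z. Lin, C.-W. Huang, and A. Courville. 2018. Neural language modeling by jointly learning syntax and lexicon. In *Proceedings of ICLR*.

---

# Supplementary Material

Throughout, $M$ is the number of nonterminals of $\Gamma$. We identify a word with the preterminal above it.

## A Basic Facts

**Proof of Lemma 1.** Take four words as in Eq. 1, with $B$ a constituent. Expand the right side minus the left side, under $d$, as a sum over edges. An edge that separates $\{i,i'\}$ from $\{j,j'\}$ contributes twice its length, and the internal edge corresponding to $B$ is such an edge. No edge of the same tree can divide the four words into two pairs in a different way. All other edges contribute zero. The difference is therefore at least $2f$. Replacing $d$ by $\hat d$ changes it by less than $4\cdot f/2$. ∎

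**Proof of Lemma 2.** Take the universal tree for $k=2n-1$. Every bracketing with at most $n$ words is a subtree of one with exactly $n$ words, so the universal tree contains a subdivision of it. Label each word by its image, and let $F$ be the graph distance between the labels. Each edge of the bracketing receives the positive length of the path that replaces it. ∎

## B Grammars without Self-Embedding

### B.1 Proof of Lemma 3

**Centers.** The *center* $c$ of an interval of positive integers is its element divisible by the largest power of two, say $2^a$. It is unique, since an even multiple of $2^a$ lies between any two odd multiples. The interval contains neither $c-2^a$ nor $c+2^a$. Hence every $j$ in the interval satisfies

$$c=2^{a+1}\lfloor j/2^{a+1}\rfloor+2^a.\tag{2}$$

**Addresses.** We divide a derivation tree recursively into parts and give each part a *key* in $[n+1]$. The whole tree is divided at stage 0, and parts created at stage $r$ are divided at stage $r+1$. Single words are not divided. For a part with root $v_1$ there are two cases.

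- If the rule at $v_1$ does not loop, the new parts are its two child subtrees, with keys $\kappa_1=1$ and $n+1$.
- If it loops, follow the children that stay in the component, $v_1,\dots,v_{k+1}$, until the rule at $v_{k+1}$ does not loop. The new parts are the items at $v_1,\dots,v_k$ and the subtree at $v_{k+1}$. The latter has key $n+1$. If the item at $v_i$ has center $c$, its key $\kappa_i$ is $c$ when the items lie on the left, and $n+1-c$ when they lie on the right.

All items of one component lie on the same side, so $1\le\kappa_1<\kappa_2<\dots\le n$. A root-to-leaf path spends at most two stages in each component, and hence at most $2M$ stages in all. The *address* of a word is the sequence of keys of the parts that contain it.

**The metric.** Give the node $v_i$ of a stage-$r$ division the depth $rn+\kappa_i$. Give every word the depth $H=2Mn+1$. Depths increase strictly from parent to child, so their differences are positive edge lengths.

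Suppose that the addresses of two words first differ at stage $r$, with keys $\kappa$ and $\kappa'$. Their lowest common ancestor is the node $v_i$ with $\kappa_i=\min(\kappa,\kappa')$. Their distance is therefore

$$2\big(H-rn-\min(\kappa,\kappa')\big),\tag{3}$$

which depends only on the two addresses.

**The labels.** The label of word $j$ has one entry per stage. If the part containing $j$ is not an item, the entry says whether its key is $1$ or $n+1$. For an item, the entry records its side and one more value:

- the offset $c-j$, if the nonterminal at the root of the item derives finitely many strings;
- the exponent $a$ in Eq. 2, otherwise.

The position and the label determine the address. We define $F$ by Eq. 3 on pairs of anchors that occur together, and arbitrarily elsewhere.

An offset takes $O(1)$ values, and an exponent takes at most $1+\log n$ values. A nonterminal that derives infinitely many strings has a derivation containing a looping rule. Thus, if a label has $k\ge1$ exponents, we can replace the last item concerned to obtain a path entering at least $k+1$ items. It follows that $k\le D-1$, which gives the stated number of labels. ∎

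### B.2 Proof of Lemma 4

**The trees.** Take a path that enters $D$ items, and let $A_1,\dots,A_D$ be the nonterminals at their parents. For each $r$, extend the looping rule used at $A_r$ to a pump $P_r$ at $A_r$. For $r<D$, leave one occurrence of $A_{r+1}$ unexpanded in the item of that rule. Also fix a terminal derivation $E_r$ from $A_r$, and an outer context that derives $uA_1v$ from the start symbol. Let $b$ bound the number of words in each of these fixed objects.

Assume that $n$ is large. Put $s_1=\lfloor\log n\rfloor-2$ and $W=\lfloor s_1/(2D)\rfloor$. Consider the $W^{D-1}$ integer vectors $s=(s_2,\dots,s_D)$ with

$$(2D-2r+1)W\le s_r<(2D-2r+2)W.$$

For any two such vectors $s,s'$, with $s'_1=s_1$, and any $r\ge2$,

$$s_r\ge W,\qquad s'_{r-1}\ge s_r+W,\qquad|s_r-s'_r|<W.\tag{4}$$

We build trees $T_D,\dots,T_1$ in this order. To form $T_r$, stack copies of $P_r$, substitute $T_{r+1}$ for each unexpanded $A_{r+1}$, and finish with $E_r$. Use the least positive number of copies that gives at least $2^{s_r}$ words. By Eq. 4 and induction, $|T_{r+1}|+2b\le2^{s_r}$, where $|T_{D+1}|=0$. Hence

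$$2^{s_r}\le|T_r|\le2^{s_r+1}.$$

Placing $T_1$ in the outer context gives a tree $t(s)$ with between $n/8$ and $n$ words. We use two of its properties.

1. Let $N_r$ be the number of copies of $T_r$ inserted in the construction. They are disjoint, so $N_r\le n2^{-s_r}$. The number of words outside them is at most
$$b+b\sum_{i<r}(N_i+N_{i+1})\le2DbN_r.$$

2. Divide a copy of $T_{r-1}$ into *pieces*, namely the items along its stacked pumps and the final $E_{r-1}$. Each piece has at most $|T_r|+b\le2^{s_r+2}$ words. The items all lie on one side. So for any two pieces, some constituent that is a prefix or a suffix of the copy contains one piece and is disjoint from the other.

**Two trees share few anchors.** Suppose that a table fits $t(s)$ and $t(s')$, using labelings $g$ and $g'$. Let $X=X(s,s')$ be the set of positions, common to both sentences, at which the labels agree. We claim that

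$$|X|\le(4Db+8)\,n\,2^{-\delta},\qquad\text{where }\delta=\|s-s'\|_\infty.\tag{5}$$

This is trivial for $\delta=0$. Otherwise we may assume that $s_r-s'_r=\delta$ for some $r\ge2$. Let $B$ range over the spans of the level-$r$ copies in $t(s)$, and let $Q$ range over the spans of the level-$(r-1)$ copies in $t(s')$. Call $B$ *extreme* if it contains the first or the last element of $X\cap Q$ for some $Q$.

Suppose that $B$ is not extreme and meets $X\cap Q$. Then $X\cap Q$ has an element $x_1$ to the left of $B$ and an element $x_4$ to its right, so $B\subset Q$. We show that $X\cap B$ lies in a single piece of $Q$.

If not, choose $x_2<x_3$ in $X\cap B$ from different pieces. The distances $d_g$ and $d_{g'}$ coincide on $X$, and we write $d$ for both. Since $d_g$ certifies $B$,

$$d(x_2,x_3)+d(x_1,x_4)<d(x_1,x_2)+d(x_3,x_4).$$

By property 2, some constituent of $t(s')$ contains exactly $\{x_1,x_2\}$ or exactly $\{x_3,x_4\}$ among these four words. Since $d_{g'}$ certifies that constituent, the opposite strict inequality also holds. This is a contradiction.

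We now count the elements of $X$, using Eq. 4 and the two properties.

- At most $4Db\,n2^{-W}$ lie outside all the spans $B$, or outside all the spans $Q$.
- At most $2n2^{-s'_{r-1}}\cdot2^{s_r+1}\le4n2^{-W}$ lie in extreme spans.
- At most $n2^{-s_r}\cdot2^{s'_r+2}=4n2^{-\delta}$ remain.

Since $\delta<W$, Eq. 5 follows.

**Counting.** We finish with the double counting argument of Plotkin (1960). Suppose that the table fits $t(s)$ for $Z$ vectors $s$, and fix a fitting labeling for each. Let $Z_v$ be the number of these labelings that use anchor $v$. The Cauchy–Schwarz inequality and Eq. 5 give

$$\frac{(Zn/8)^2}{nK}\le\sum_vZ_v^2=\sum_{s,s'}|X(s,s')|\le Z(4Db+8)\,n\sum_{y\in\mathbb Z^{D-1}}2^{-\|y\|_\infty}.$$

The last series converges, so $Z=O(K)$. ∎

## C Self-Embedding Grammars

### C.1 Proof of Lemma 5

For each anchor $v$, put $\phi(v)=F(o,v)-F(v,o')$. Rank all $nK$ anchors by $\phi$, breaking ties arbitrarily. Let $P$ consist of the spans $[i,j]$, with $i<j$, such that some anchor at $i$ and some anchor at $j$ have ranks differing by at most $h$. There are at most $nKh$ such pairs of anchors, so $|P|\le nKh$.

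Now take a labeling and a chain as in the statement. Let $v$ be the anchor at an endpoint of one span, and let $v'$ be the anchor at an endpoint of a smaller span. The smaller span contains $v'$ and $o'$ and excludes $o$ and $v$. By Eq. 1,

$$F(v',o')+F(o,v)<F(v',o)+F(o',v),$$

which says that $\phi(v)<\phi(v')$.

Associate with each span the interval of ranks between its two endpoint anchors. By the last inequality, these intervals are pairwise disjoint subsets of $[nK]$. The interval of a span outside $P$ contains more than $h$ ranks. There are therefore fewer than $nK/h$ such spans. ∎

### C.2 Proof of Lemma 6

Let $\alpha$ be a pump at $A$ of shape $(p,q)$, with $p,q\ge1$. Fix an outer context for $A$ and a terminal derivation $E$ from $A$. We specify a tree by the sequence of pumps placed between them, outermost first. Assume that $n$ is large.

**Part (i).** For $s\in[L]$, use $\alpha^{L+1+s}$. Choose $L=\Theta(n)$ so that all these trees have at most $n$ words. Mark the constituents at the tops of pumps $2,\dots,L+1$.

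The left endpoint of each marked span does not depend on $s$. Its right endpoint moves by $p+q$ when $s$ increases by one. Different trees therefore have disjoint sets of marked spans.

Let $i_0=1$, and let $i_*$ be the first position of pump $L+2$. These positions do not depend on $s$, and the marked spans form a chain as in Lemma 5. Take $h=\lceil2nK/L\rceil=O(K)$. A fitted tree has at least $L/2$ marked spans in the set $P$ determined by its labels at $i_0$ and $i_*$. There are $K^2$ choices of these labels, so the number of fitted trees is at most

$$K^2\cdot\frac{nKh}{L/2}=O(K^4).$$

**Part (ii): the distribution.** Choose $A$ and $\alpha$ so that there is a pump $\beta$ at $A$ of shape $(p',q')$ with $\lambda=pq'-p'q\ne0$. Put $R=\lceil\log n\rceil$ and $\mu=\lceil\varepsilon L\rceil$, where $L$ is chosen below. For $s\in[\mu]$, define the *spacer*

$$\gamma(s)=\alpha^{p'(\mu-s)}\beta^{ps}.$$

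It contributes $pp'\mu$ words on the left and $qp'\mu+\lambda s$ words on the right. Draw $s_1,\dots,s_R$ independently and uniformly from $[\mu]$, and use the sequence

$$\alpha\ \ \alpha^L\gamma(s_1)\ \ \alpha^L\gamma(s_2)\ \cdots\ \alpha^L\gamma(s_R)\ \ \alpha.$$

Choose $L=\Theta(n/R)$ so that every outcome has at most $n$ words. We call the $R$ factors $\alpha^L$ *blocks*.

Fix any node on the main path of $\alpha$ other than its bottom node, and mark its $RL$ copies in the blocks. Let $i_0=1$, and let $i_*$ be the first position of $E$. These two positions, and all marked left endpoints, are the same in every outcome. The marked spans form a chain as in Lemma 5.

Put $\sigma_r=s_r+\dots+s_R$. The right endpoint of each marked span in block $r$ is a fixed number plus $\lambda\sigma_r$. So for each possible value $\sigma$ of $\sigma_r$, block $r$ has a well-defined set $C(r,\sigma)$ of $L$ marked spans. These sets are pairwise disjoint, because the left endpoint of a span determines $r$, and the right endpoint then determines $\sigma$.

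**Fixing two labels.** Fix the labels at $i_0$ and $i_*$, and apply Lemma 5 with

$$h=\left\lceil\frac{2nK}{\varepsilon RL}\right\rceil=O(K/\varepsilon).$$

Call $(r,\sigma)$ *rich* if at least $\varepsilon L/4$ spans of $C(r,\sigma)$ lie in $P$. Let $Y_r$ be the number of rich values for block $r$. By disjointness,

$$\sum_rY_r\le\frac{4nKh}{\varepsilon L}=O(RK^2/\varepsilon^2).\tag{6}$$

Suppose that a labeling with the two fixed labels certifies at least $\varepsilon RL$ marked spans. By Lemma 5, more than $\varepsilon RL/2$ of them lie in $P$. Blocks for which $(r,\sigma_r)$ is not rich account for at most $\varepsilon RL/4$ of these. Hence $(r,\sigma_r)$ is rich for at least $y=\lceil\varepsilon R/4\rceil$ blocks.

Expose $s_R,s_{R-1},\dots,s_1$ in this order. Given the values already exposed, $\sigma_r$ is uniform on $\mu$ values, so block $r$ is rich with conditional probability at most $Y_r/\mu$. The probability of having at least $y$ rich blocks is thus at most

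$$\sum_{J\subseteq[R],\,|J|=y}\ \prod_{r\in J}\frac{Y_r}{\mu}\ \le\ \frac1{y!}\Big(\sum_r\frac{Y_r}{\mu}\Big)^y\ \le\ \Big(\frac{C_0K^2}{\varepsilon^4L}\Big)^y.$$

Here $C_0$ depends only on $\Gamma$. The last step uses Eq. 6, $y!\ge(y/e)^y$, $y\ge\varepsilon R/4$ and $\mu\ge\varepsilon L$.

**All choices of the two labels.** Since $L=\Theta(n/\log n)$, we can choose $c\le1$ so that $K\le c\sqrt{n/\log n}$ makes the last base at most $2^{-8/\varepsilon}$. The probability is then at most $2^{-2R}\le n^{-2}$. A union bound over the $K^2\le n$ choices of the two labels completes the proof. ∎

### C.3 Proof of Lemma 7

Take a tree with $\ell\le n$ words, and list its words from the top down as follows. If the left child of the current node is a word, list it as a *left word* and move to the right child. Otherwise the right child is a word, by linearity. List it as a *right word* and move to the left child. The final word counts as a left word.

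Left words appear at positions $1,2,\dots$, and right words at positions $\ell,\ell-1,\dots$. Fewer than $M$ right words can be consecutive in the list, since otherwise a repeated nonterminal would give a pump of shape $(0,q)$.

For a word $w$, let $i(w)$ be the number of left words listed up to and including $w$. Let $j(w)$ be $\ell+1$ minus the corresponding number of right words. The position of $w$ is $i(w)$ if it is a left word, and $j(w)$ otherwise.

Put $b=\lceil\sqrt n\rceil$ and $I(w)=\lfloor i(w)/b\rfloor\le b$. The words with a given value of $I$ form a consecutive stretch of the list, along which $j$ decreases by less than $Mb$. If $w_0$ is the first word in the stretch of $w$, then

$$z(w)=\lfloor j(w_0)/b\rfloor-\lfloor j(w)/b\rfloor\in\{0,\dots,M\}.$$

Let $a(w)=i(w)$ for a left word and $a(w)=0$ for a right word, and define

$$\tau(w)=\big(I(w),\ z(w),\ b-1-(j(w)\bmod b),\ a(w)\big).$$

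These tuples increase strictly in lexicographic order along the list. When the next word is a left word, either $I$ increases, or the first three coordinates stay fixed and the fourth increases. When it is a right word, $I$ stays fixed and $j$ decreases by one. Then either $z$ increases, or $z$ stays fixed and the third coordinate increases.

Label a left word by $(\text{left},z,j\bmod b)$ and a right word by $(\text{right},z,I)$. This uses at most $(M+1)(2b+1)$ labels, and the anchor of a word determines its tuple. Let $\rho(\tau)$ be the lexicographic rank of $\tau$ among all tuples in the stated ranges. For anchors with tuples $\tau$ and $\tau'$, set

$$F=2+|\rho(\tau)-\rho(\tau')|.$$

On each sentence, this is the metric of a path with the words attached in list order by edges of length one. After nodes of degree two are suppressed, that tree is the undirected tree of the bracketing. ∎

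## D Proofs of the Main Results

**Proof of Theorem 1.** The upper bounds on $K_{\rm real}$ are Lemmas 2, 3 and 7. The lower bound in (a) is trivial. A table that fits all trees must fit every tree in Lemmas 4 and 6. This gives, in the respective cases, $K=\Omega((\log n)^{D-1})$, $K^4=\Omega(n)$ and $K>c\sqrt{n/\log n}$. Finally, $K_{\rm fit}\le K_{\rm real}$ by Lemma 1. ∎

**Proof of Theorem 2.** The grammar $\Gamma_*$ is linear and not left-recursive, so Lemma 7 gives the first claim.

For the second, use the distribution in §C.2 with $\varepsilon/3$ in place of $\varepsilon$. Take $\alpha$ to be $S\Rightarrow^+\mathtt{NN}\ S\ \mathtt{VBD}$ and $\beta$ to be $S\Rightarrow\mathtt{JJ}\ S$. The blocks contain $RL$ constituents of type $S$ and $RL$ of type $X$. There are at most $2R\mu+4$ other multi-word constituents.

The distribution does not depend on which node of $\alpha$ is marked, so the bound of §C.2 applies to each of the two types. With probability at least $1-2/n$, every labeling therefore certifies at most a fraction

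$$\frac{2(\varepsilon/3)RL+2R\mu+4}{2RL}=\frac{2\varepsilon}{3}+o(1)$$

of the multi-word constituents. This is less than $\varepsilon$ for large $n$. ∎

**Proof of Corollary 1.** For (i), the estimated distances form a table with $K$ labels. If all errors were below $f(x)/2$, this table would fit every tree by Lemma 1, contradicting $K<K_{\rm fit}(n)$.

For (ii), take a realizing table $F$ and its labelings. On each undirected tree, place a symmetric $\pm1$ Markov process in which an edge of length $a$ has correlation $e^{-a}$. Embed a word with value $\xi$ as the vector $(\xi,0)$. Conditional means are linear and have rank one, as the model requires. The covariance of two distinct words with anchors $v,v'$ is $e^{-F(v,v')}\operatorname{diag}(1,0)$, and that of a word with itself is $\operatorname{diag}(1,0)$. Both depend only on the anchors, and the spectral distance is $F(v,v')$. ∎
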